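\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{Completeness of Barrier-Guided Diffusion Sampling via Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barrier function can steer diffusion models of individual agents toward trajectories in which the agents cooperate. Morales, Lin, Egerstedt and Pasqualetti proved that their sampler of this kind is complete, in the sense that it approximates any feasible team trajectory with positive probability. Their proof assumes that every feasible trajectory is the end of a path along which the barrier is monotone, builds a run of the sampler along that path, and perturbs the run. We give a shorter proof, which needs neither the path nor the perturbation. The guidance leaves a run untouched when its estimates are feasible and come in nondecreasing order of barrier value. Such runs have positive probability, because every finite list can be sorted. The argument is self-contained and proves the whole theorem without the assumption on paths. It also shows that the sampler reaches every feasible set of positive volume.
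\end{abstract}

\section{Introduction}\label{sec:intro}

Guidance makes it possible to impose constraints on a diffusion model after the model has been trained. Morales, Lin, Egerstedt and Pasqualetti~\cite{MLEP} use it to obtain cooperative team trajectories from models that have seen each agent only in isolation. Guidance alters the samples, however, and in removing the infeasible trajectories it could remove feasible ones as well. The main result of~\cite{MLEP}, Theorem~3.4, excludes this possibility under a geometric assumption on the barrier, called monotone reachability.

The assumption is needed in~\cite{MLEP} because the run constructed there starts outside the feasible set and has to climb into it. Yet the initialization is Gaussian, so a run may also start inside the target set and remain there. Such a run passes every barrier test if its barrier values happen to be sorted, and by symmetry the sorted runs occupy positive volume. This observation is all that completeness requires.

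\smallskip\noindent
\textbf{Related work.} Gadginmath, Allibhoy and Pasqualetti~\cite{GAP} guide diffusion models with constricting versions of control barrier functions~\cite{AXGT}, and prove that the output is feasible when every step meets the barrier condition. Inequality \eqref{eq:chain} below is their argument~\cite[Theorem~4.2]{GAP}. The sampler and the theorem that we study are due to~\cite{MLEP}, whose proof is the only earlier one known to us. We keep from that proof the idea of considering runs on which the control is zero, and the use of the invertibility of the estimator. Full support also underlies the completeness results for diffusion planners in~\cite{LSTD,HJS}, where no barrier test is applied to the denoising steps. Bounding a probability from below by accepted proposals alone is the usual way to show that a Metropolis--Hastings chain is irreducible~\cite{RR}. The symmetry that we use is classical, and is the one that gives the volume $1/n!$ of the simplex $0\le t_1\le\dots\le t_n\le1$. We cite these works for credit, and our proofs invoke none of their results.

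\smallskip\noindent
\textbf{Contributions.} This note makes three contributions. First, we prove both claims of~\cite[Theorem~3.4]{MLEP}, replacing the construction and the perturbation of a reference run by one volume inequality. Second, we remove two hypotheses of that theorem, monotone reachability and the continuity of the drift. Third, we obtain from the same argument that every feasible set of positive volume is reached, and that the outputs of the runs on which the guidance succeeds have exactly the feasible set as their support.

\section{Problem formulation}\label{sec:problem}

We recall the setting of~\cite{MLEP}. A team trajectory is a matrix in $\real^{n\times(T+1)}$, which we view as a vector in $\real^d$ with $d=n(T+1)$, so that the Frobenius norm becomes the Euclidean norm. A barrier $h:\real^d\to\real$ collects the constraints of the agents, of their couplings and of the task, and the feasible trajectories form the set
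\[
  \C=\{X : h(X)\ge0\}.
\]
The way in which $h$ is assembled from the constraints plays no role here.

The sampler uses times $1\ge\tau_K>\dots>\tau_0=0$, with $\Delta\tau_k=\tau_k-\tau_{k-1}$, a learned drift $f_\theta$, and a noise schedule $g>0$. It draws independent standard Gaussian vectors $X_K,\zeta_K,\dots,\zeta_1$, computes
\begin{equation}\label{eq:step}
  X_{k-1}=X_k-\big[f_\theta(X_k,\tau_k)+u_k\big]\Delta\tau_k
          +g(\tau_k)\sqrt{\Delta\tau_k}\,\zeta_k,\qquad k=K,\dots,1,
\end{equation}
and returns $X^\star=X_0$. To choose the controls $u_k$, it evaluates $h$ at the estimate
\[
  M_\tau X=m+a_\tau\Sigma\big(a_\tau^2\Sigma+(1-a_\tau^2)I\big)^{-1}(X-a_\tau m),
  \qquad a_\tau=\exp\Big(-\tfrac12\int_0^\tau g^2(s)\,\mathrm{d}s\Big),
\]
where $m$ and $\Sigma>0$ are the mean and the covariance of the prior. Since $0<a_\tau\le1$, the linear part of the affine map $M_\tau$ is a product of two positive definite matrices, and so $M_\tau$ is invertible. Since $a_0=1$, the map $M_0$ is the identity.

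The relaxed barrier is $\tilde h(X,\tau)=h(M_\tau X)+\epsilon(X_K,\tau)$, where the margin $\epsilon$ is nondecreasing in $\tau$ and has the end values
\begin{equation}\label{eq:margin}
  \epsilon(X_K,\tau_0)=0,\qquad
  \epsilon(X_K,\tau_K)=\max\{0,-h(M_{\tau_K}X_K)\}.
\end{equation}
For a gain $\alpha>0$ with $\alpha\Delta\tau_k\le1$, the barrier condition at step $k$ is
\begin{equation}\label{eq:cbf}
  \tilde h(X_{k-1},\tau_{k-1})\ge q_k\,\tilde h(X_k,\tau_k),
  \qquad q_k=1-\alpha\Delta\tau_k\in[0,1].
\end{equation}
At each step the sampler first tries $u_k=0$, and keeps this value if the resulting state satisfies \eqref{eq:cbf}. Otherwise, Algorithm~1 of~\cite{MLEP} obtains $u_k$ from a local search, which may fail to restore \eqref{eq:cbf}. We allow any measurable choice of $u_k$ in this second case, so our results apply to that algorithm in particular. Throughout, $h$, $f_\theta$ and $\epsilon$ are Borel measurable.

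Let $\mu$ be the distribution of $X^\star$. The problem is to determine which parts of $\C$ receive positive probability under $\mu$. We write $B(X,\rho)$ for the open ball with center $X$ and radius $\rho$, and $\vol$ for the Lebesgue measure. The support $\supp(\mu)$ consists of the points around which every ball has positive probability.

\section{Main results}\label{sec:main}

We begin with the sorting argument, which requires no continuity.

\begin{lemma}{\emph{\textbf{(Feasible sets of positive volume are reached)}}}\label{lem:sort}
  Let $U\subseteq\C$ be a Borel set with $\vol(U)>0$. With positive probability, every step satisfies \eqref{eq:cbf} with $u_k=0$, and $X^\star\in U$.
\end{lemma}

\begin{proof}
Consider the sorted lists of points of $U$,
\[
  S=\big\{(y_K,\dots,y_0)\in U^{K+1} : h(y_K)\le\dots\le h(y_0)\big\}.
\]
Every list can be sorted, so the images of $S$ under the $(K+1)!$ permutations of the entries cover $U^{K+1}$. Permutations preserve volume, and hence
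\begin{equation}\label{eq:sort}
  \vol(S)\ge\frac{\vol(U)^{K+1}}{(K+1)!}>0.
\end{equation}

Let $X'_K,\dots,X'_0$ be the states that \eqref{eq:step} produces from $X'_K=X_K$ with the same noise and with all controls set to zero, and let $Y_k=M_{\tau_k}X'_k$. The initial density and the transition densities of the Markov chain $X'$ are nondegenerate Gaussians, so $(X'_K,\dots,X'_0)$ has an everywhere positive density. So does $(Y_K,\dots,Y_0)$, because the maps $M_{\tau_k}$ are affine and invertible. By \eqref{eq:sort}, the event $(Y_K,\dots,Y_0)\in S$ has positive probability.

On this event $h(Y_K)\ge0$, so the margin is zero at both ends by \eqref{eq:margin}, and at all steps by monotonicity. If $X_k=X'_k$, then the state tried first is $X'_{k-1}$, for which \eqref{eq:cbf} reads $h(Y_{k-1})\ge q_k\,h(Y_k)$. This holds because $h(Y_{k-1})\ge h(Y_k)\ge0$. The sampler therefore keeps $u_k=0$, and $X_{k-1}=X'_{k-1}$. By induction, $X^\star=X'_0=Y_0\in U$.
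\end{proof}

We next deduce~\cite[Theorem~3.4]{MLEP}. The conclusions below are those of the original statement, while the hypotheses omit monotone reachability and the continuity of $f_\theta$.

\begin{theorem}{\emph{\textbf{(Completeness of the sampler)}}}\label{thm:complete}
  Suppose that $h$ is continuous and that $\C$ is the closure of $\{h>0\}$. For all $\bar X\in\C$ and $\rho>0$,
  \[
    \mu\big(B(\bar X,\rho)\cap\C\big)>0.
  \]
  Moreover, $\supp(\mu)=\C$ whenever, with probability one, all steps satisfy \eqref{eq:cbf}.
\end{theorem}

\begin{proof}
The set $U=B(\bar X,\rho)\cap\{h>0\}$ is open because $h$ is continuous, and nonempty because $\bar X$ lies in the closure of $\{h>0\}$. Hence $\vol(U)>0$, and Lemma~\ref{lem:sort} gives $\mu(U)>0$. This proves the first claim, and with it $\C\subseteq\supp(\mu)$.

On a run where all steps satisfy \eqref{eq:cbf}, chaining these inequalities and using \eqref{eq:margin} at both ends gives
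\begin{equation}\label{eq:chain}
  h(X^\star)=\tilde h(X_0,\tau_0)\ge q_1\cdots q_K\,\tilde h(X_K,\tau_K)\ge0.
\end{equation}
If such runs have probability one, then $\mu(\C)=1$, and $\supp(\mu)\subseteq\C$ because $\C$ is closed.
\end{proof}

For comparison, the proof in~\cite{MLEP} obtains the first claim in four stages. It takes a monotone path from a negative level of $h$ to $\bar X$. It selects points on the path so that $h$ gains strictly more at each step than the margin loses. It solves \eqref{eq:step} for the noise that realizes these points as estimates. Finally, it shows by continuity that the control remains zero for all nearby initial states and noise. None of these stages appears above. The path and the selection are unnecessary because the margin vanishes on our runs. The reference noise and its perturbation are unnecessary because \eqref{eq:sort} provides a set of positive volume directly.

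The hypothesis of monotone reachability~\cite[Assumption~3.3]{MLEP} requires that each point of $\C$ can be joined from each level set $\{h=s\}$, $s\le0$, by a continuous path on which $h$ never decreases. As pointed out in~\cite{MLEP}, a ridge of $h$ around a feasible point rules out such paths. Theorem~\ref{thm:complete} covers these barriers too.

\begin{example}{\emph{\textbf{(A feasible point behind a ridge)}}}\label{ex:shell}
  Let $h(X)=1-\big|\norm{X}-2\big|$. The shell $\C=\{1\le\norm{X}\le3\}$ is the closure of $\{h>0\}$, so Theorem~\ref{thm:complete} applies. The level set $\{h=-2\}$ is the sphere of radius $5$. A path from this sphere to a point of norm $3/2$, where $h=1/2$, crosses the sphere of radius $2$, where $h=1$. Hence monotone reachability fails.\hfill$\square$
\end{example}

The local search of~\cite{MLEP} may succeed on some runs and fail on others, in which case the second claim of Theorem~\ref{thm:complete} does not apply. The same conclusion still holds for the successful runs.

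\begin{corollary}{\emph{\textbf{(Support of the successful runs)}}}\label{cor:success}
  Let $h$ be continuous, let $\C$ be nonempty and equal to the closure of $\{h>0\}$, and let $G$ be the event that all steps satisfy \eqref{eq:cbf}. Then $G$ has positive probability, and the distribution of $X^\star$ conditioned on $G$ has support $\C$.
\end{corollary}

\begin{proof}
For each set $U$ in the proof of Theorem~\ref{thm:complete}, the event $G\cap\{X^\star\in U\}$ has positive probability by Lemma~\ref{lem:sort}. On $G$, the output lies in the closed set $\C$ by \eqref{eq:chain}.
\end{proof}

The implementation in~\cite{MLEP} caps the right-hand side of \eqref{eq:cbf} at $0.15+\epsilon(X_K,\tau_{k-1})$, and our results hold for this variant as well. A state that passes the original test passes the capped one, so the proof of Lemma~\ref{lem:sort} is unchanged. The cap is positive, so the capped test still carries $\tilde h\ge0$ from each step to the next, which gives $h(X^\star)\ge0$ in place of \eqref{eq:chain}.

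\section{Conclusion}\label{sec:conclusion}

We have given a short proof that the barrier-guided sampler of~\cite{MLEP} can approximate every feasible team trajectory. The proof rests on two facts: the unguided chain has a positive density, and the guidance does not act on a feasible run with sorted barrier values. Completeness therefore depends neither on paths between the level sets of the barrier nor on the local search. Like the original proof, ours is qualitative. The sorted runs are typically very rare, and they do not account for the success rates observed in~\cite{MLEP}. Useful lower bounds on those rates would require an analysis of the steps at which the guidance acts.

\end{document}
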